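\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}_{n,\eta}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\sv}{\mathrm{sv}}

\title{Accuracy Limits of Noisy Graph Diffusion with Applications in\\ Locally Private Personalized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

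\begin{abstract}
A private graph diffusion can add noise at every step or once at the output. Wei, Chien and Li proposed the first design for personalized PageRank (PPR) and found it more accurate in experiments. We prove worst-case limits on how far this design can be improved. We consider the $n$-node graphs on which their degree-based threshold $\eta$ leaves PPR unchanged, with $\eta^{-7}\le n\le\eta^{-O(1)}$ and with fixed teleport probability and privacy parameter. On these graphs output perturbation has $\ell_\infty$ error $O(\eta\log n)$. We show that the optimal error under pure local edge differential privacy, with any number of rounds, is $\exp(-\Theta(\sqrt{\log(1/\eta)}))$, which exceeds every positive power of $\eta$. Hiding the iterates does not restore the rate of output perturbation. A diffusion with a fixed $\ell_1$ contraction factor below one, and Laplace noise giving a sufficiently small per-step privacy parameter $\epsilon_0$, has error at least $\eta^{O(\epsilon_0)+o(1)}$, whatever its thresholding function, number of steps and post-processing. For ranking, we give random graphs on which output perturbation finds the top $O(\log^5 n)$ nodes while every purely private local protocol has vanishing recall. The lower bounds come from the decay of singular values in products of likelihood-ratio matrices, combined with a determinant argument that handles unlimited interaction.
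\end{abstract}

\section{Introduction}\label{sec.intro}

Graph diffusions such as personalized PageRank (PPR)~\cite{jeh} rank the nodes of a network by their proximity to a seed, and are basic tools in search, recommendation and graph learning. The scores depend on edges that the owner of the seed should not see, and can be used to reconstruct those edges~\cite{hoskins}. Edge-level differential privacy (DP)~\cite{dwork} limits this leakage.

Epasto et al.~\cite{epasto} obtain private PPR by computing a low-sensitivity approximation and perturbing the output. Wei, Chien and Li~\cite{wei} take another route. They clip the value of each node at $\eta$ times its degree, add Laplace noise after every diffusion step, and release the last iterate. Privacy amplification by iteration (PABI)~\cite{feldman,altschuler} then bounds the privacy loss uniformly in the number of steps. In their experiments this method ranks more accurately than output perturbation, most clearly under strong privacy. It comes with no accuracy guarantee, and it leaves much to optimize: the thresholding function, the coefficients, the number of steps and the post-processing. How accurate can the best such algorithm be?

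In this work, we study the question on the graphs for which the threshold costs nothing, namely those where every non-seed node has PPR at most $\eta$ times its degree. We fix the teleport probability and the privacy parameter, and let $\eta\to0$ with $\eta^{-7}\le n\le\eta^{-O(1)}$. Output perturbation then has error $\eta^{1-o(1)}$. If its iterates are visible, a noisy diffusion is an interactive protocol in which each node privatizes its own messages. We prove that the optimal error among \emph{all} such protocols with pure privacy, with no limit on rounds, communication or computation, is
\[
\exp\big(-\Theta\big(\sqrt{\ln(1/\eta)}\big)\big)
\]
(Theorem~\ref{thm.rate}). To reach error $\zeta$, output perturbation thus needs $1/\eta$ nearly linear in $1/\zeta$, while local protocols need $1/\eta=\zeta^{-\Theta(\ln(1/\zeta))}$. We then transfer the lower bound to diffusions with hidden iterates. The contraction on which PABI relies makes the output almost independent of the edges read in all but the last $O(\ln n)$ steps. With Laplace noise and a small per-step privacy parameter $\epsilon_0$, this forces error $\eta^{O(\epsilon_0)+o(1)}$ (Theorem~\ref{thm.hidden}). In the worst case, therefore, noisy iterates lose a polynomial factor to output perturbation in the strong-privacy regime, and no tuning within the framework avoids the loss. Lastly, we obtain a separation for Recall@$R$, one of the ranking metrics of~\cite{wei}.

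\subsection{More Related Works}

Local edge differential privacy (LEDP) was developed in~\cite{imola,dhulipala,eden}, among other works. The closest lower bound to ours is that of Eden et al.~\cite{eden}, who show that interactive triangle counting has error $\Omega(n^{3/2}/\epsilon)$ by a reduction from locally private summation. Chen and Peng~\cite{chenpeng} study the power of interaction for subgraph counting. Summation loses a square root in the local model, which for $1/\eta$ contributions of size $\eta$ corresponds to error $\sqrt\eta$. Our bound exceeds every positive power of $\eta$ and needs a different argument. For PPR itself, Epasto et al.~\cite{epasto} give lower bounds on sensitivity, which do not distinguish where the noise is added. We know of no earlier lower bound for PPR specific to interactive local protocols or to noisy iterates.

For ordinary local DP, where users hold separate records, exponential separations are known through parity learning~\cite{klnrs} and communication complexity, including pointer chasing~\cite{joseph}. Acharya, Canonne and Tyagi~\cite{acharya} bound what a private channel reveals by norms of an associated matrix. Our instance also hides pointers, but each pointer is visible to both of its endpoints, and the argument concerns a long product of matrices. We divide the interaction into epochs by the determinant-doubling idea from linear bandits~\cite{abbasi}.

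Our matching protocol combines known ingredients: backward propagation of PageRank~\cite{andersen}, incoherent sign sketches~\cite{nelson}, and repeated noisy aggregation over neighbors, as used for locally private walk counts in~\cite{betzer,hu}. The reduction for hidden iterates uses the distance-tracking coupling of~\cite{wei}.

\section{Preliminaries}\label{sec.prelim}

Graphs are simple and undirected, with node set $[n]$, adjacency matrix $\A$, degrees $d_v$ and degree matrix $\D$. A seed $s$ is fixed. We write $\Lap(\sigma)$ for a Laplace variable of scale $\sigma$, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order.

\textbf{Graph Diffusion.} Let $\W=\frac12(\I+\A\D^{-1})$ be the lazy walk matrix. The PPR vector with teleport probability $1-\beta\in(0,1)$ is
\[
\p=(1-\beta)\sum_{j\ge0}\beta^j\W^j\e_s,\qquad\text{so that}\qquad \p=\beta\W\p+(1-\beta)\e_s .
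\]
The degree-based threshold $\eta$ leaves $\p$ unchanged on the class
\[
\HH=\{G:\ G\text{ has no isolated node and } p_v\le\eta d_v\text{ for all }v\ne s\}.
\]

\textbf{Utility.} The \emph{error} of an algorithm with output $\hat\p$ is $\max_{G\in\HH}\E\|\hat\p-\p\|_\infty$. The Recall@$R$ of a set of $R$ nodes is the fraction of the $R$ highest-scoring non-seed nodes that it contains.

\textbf{Privacy Definition.} We use the personalized adjacency of~\cite{epasto,wei}: two graphs are adjacent if they differ in one edge not incident to $s$. A random output is $\epsilon$-DP if the probability of each event changes by a factor of at most $e^\epsilon$ between adjacent graphs. Privacy is required on all graphs and accuracy only on $\HH$.

\begin{definition}[Personalized LEDP, following~\cite{eden}]
A \emph{local protocol} starts from public random coins and runs for an arbitrary finite number of steps. At each step the transcript so far selects a node. That node appends a message whose law depends only on the transcript and on its own adjacency list. The output is a function of the transcript. The protocol is \emph{$\epsilon$-LEDP} if the whole transcript is $\epsilon$-DP.
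\end{definition}

A node may speak any number of times. Simultaneous rounds are covered by ordering their messages, and private state is covered by conditioning it on the transcript. Randomized response on the adjacency matrix, the edge-flipping baseline of~\cite{epasto,wei}, is a one-round example.

\section{Methodology}\label{sec.main}

We first record the accuracy of output perturbation. We then determine the rate for local protocols, and finally treat diffusions whose iterates are hidden.

\subsection{Preliminaries: Output Perturbation}

The following benchmark is essentially contained in the sensitivity analyses of~\cite{epasto,wei}. A short proof is in App.~\ref{app.central}.

\begin{proposition}\label{prop.central}
Adding Laplace noise to the fixed point of the noiseless thresholded PPR iteration gives an $\epsilon$-DP algorithm with error at most $\dfrac{3\beta\eta(1+\ln n)}{(1-\beta)\epsilon}$.
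\end{proposition}

\subsection{Locally Private Graph Diffusions}

\begin{theorem}[Optimal Error of Locally Private PPR]\label{thm.rate}
Fix $\beta\in(0,1)$, $\epsilon>0$ and $\kappa\ge7$. There are $c,C>0$, depending only on $\beta$, such that for all sufficiently small $\eta$ and all $\eta^{-7}\le n\le\eta^{-\kappa}$:
\begin{enumerate}[label=(\roman*),nosep]
\item every $\epsilon$-LEDP protocol has error at least $\exp(-C\sqrt{\ln(1/\eta)})$;
\item some $\epsilon$-LEDP protocol with $O(\sqrt{\ln(1/\eta)})$ rounds has error at most $\exp(-c\sqrt{\ln(1/\eta)})$.
\end{enumerate}
\end{theorem}

The rate balances two effects. Suppose that $N\approx1/\eta$ private paths of length $\Theta(k)$ lead from the seed to a secret set of hubs. A fraction $e^{-O(k)}$ of the PPR mass reaches the hubs. We show that a protocol can identify only $N^{O(1/k)}\mathrm{polylog}\,N$ of them. If there are more hubs than that, most are missed, although each has score about $e^{-O(k)}N^{-O(1/k)}$. The best choice is $k\approx\sqrt{\ln N}$. The next theorem gives the whole trade-off.

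\begin{theorem}[Hidden Hubs]\label{thm.hard}
There is an absolute constant $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, $N=\lceil1/\eta\rceil$, $n\ge\eta^{-7}$, $\beta\in(0,1)$ and $\epsilon>0$, and let $k$ be an integer with $150\le k\le\ln N/(1+41\epsilon)$. Put
\[
R=\lceil N^{6/k}\ln^5N\rceil,\qquad \omega=\operatorname{arccosh}(2/\beta-1),\qquad \tau=\frac{(1-\beta)e^{-(2k+5)\omega}}{2R}.
\]
There is a random pair $(\theta,G)$, where $\theta$ is a set of $R$ non-seed nodes and $G\in\HH$ has nonrandom degrees and a nonrandom seed neighborhood, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $p_v\le2/N$ for all $v\notin\theta\cup\{s\}$, and with probability at least $1-1/N$, $p_v\ge\tau$ for all $v\in\theta$;
\item every $\epsilon$-LEDP protocol that outputs a set $\hat S$ of at most $R$ nodes has $\E|\hat S\cap\theta|\le101R/\ln N$;
\item every $\epsilon$-LEDP protocol that outputs a vector $\hat\p$ has $\Pr[\|\hat\p-\p\|_\infty<\tau/2]\le102/\ln N$.
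\end{enumerate}
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm.hard}}\label{sec.sketch}

\textbf{Proof Idea.} The likelihood of a transcript depends on $\theta$ through a product of $k$ matrices, and privacy bounds the Frobenius norm of each. The product is therefore extremely close to low rank, so the likelihood is sensitive to few linear statistics of $\theta$ (Steps 1 and 2). This alone is not enough, since an interactive protocol might keep changing those statistics and steer them toward $\theta$. We show that it can do so only a few times (Steps 3 and 4). The lemmas stated here are proved in App.~\ref{app.lemmas}.

We use the parameters
\begin{equation}\label{eq.params}
a=4\epsilon,\quad B=N^{1/10},\quad m=N^6=B^{60},\quad \lambda=B^{-23},\quad H=R^2,\quad r=k\lceil N^{3/k}\rceil .
\end{equation}
Throughout, $N$ exceeds a large absolute constant. The assumptions on $k$ then give
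\begin{equation}\label{eq.sizes}
e^{a(k+3)}\le B,\qquad k+3\le B,\qquad r<H\le B,\qquad r\le2N^{3/k}\ln N .
\end{equation}

\textbf{Step 1: Planting Paths without Changing Degrees.} A \emph{port} is a designated edge $\{x,\bar x\}$ in which $\bar x$ has degree one. The base graph $G_0$ consists of the seed, $H$ \emph{hubs}, and the following node-disjoint \emph{cells}.
\begin{itemize}[nosep]
\item There are $N$ root cells. Each is an out-port $\{y,\bar y\}$ with $y$ joined to $s$.
\item There are layers $V_0,\dots,V_k$ of $m$ cells each. Each is a path $\bar x,x,y,\bar y$, with in-port $\{x,\bar x\}$ and out-port $\{y,\bar y\}$.
\item Each hub $h$ has a set $T_h$ of $m$ cells. Each is an in-port $\{x,\bar x\}$ with $x$ joined to $h$.
\end{itemize}
This uses at most $7Bm\le n-2$ nodes. The remaining nodes form a separate path.

To \emph{link} a cell $c$ to a cell $c'$, delete the out-port $\{y,\bar y\}$ of $c$ and the in-port $\{x,\bar x\}$ of $c'$, and insert $\{y,x\}$ and $\{\bar y,\bar x\}$. A link changes four edges, none at the seed, and preserves all degrees.

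A \emph{chain ending at $h$} is a sequence $\pi=(c_0,\dots,c_{k+1})\in V_0\times\dots\times V_k\times T_h$. Let $\nu_h$ be the uniform law on these chains. Split the hubs into $R$ blocks of size $R$, and let $\theta$ contain one independent uniform hub from each block. Let $\mu_\theta\in\R^H$ be the uniform distribution on $\theta$, and put $\nu_\theta=\sum_h\mu_\theta(h)\nu_h$. Under any $\nu_h$ or $\nu_\theta$, a given cell lies on the chain with probability at most $1/m$.

Given $\theta$, draw $\pi_1,\dots,\pi_N$ independently from $\nu_\theta$, conditioned on sharing no cell. Form $G$ from $G_0$ by linking the consecutive cells of each $\pi_i$, and linking root $i$ to the first cell of $\pi_i$.

\begin{lemma}[Scores]\label{lm.scores}
The graph $G$ lies in $\HH$ and satisfies Theorem~\ref{thm.hard}(a). Hubs outside $\theta$ have score zero.
\end{lemma}

\textbf{Step 2: Spectral Decay of the Likelihood.} Fix an $\epsilon$-LEDP protocol. Let $\Pi_t$ be its transcript after $t\le t_{\max}$ steps, with $\Pi_0$ the public coins. Let $P_G(\Pi_t)$ be its density on input $G$, and let $P_\theta(\Pi_t)$ be the average over $G$ given $\theta$. Define
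\[
w_t(c,c')=\frac{P_{G_0+(c,c')}(\Pi_t)}{P_{G_0}(\Pi_t)}\in[e^{-a},e^a],\qquad L_t(\pi)=\prod_{j=0}^kw_t(c_j,c_{j+1}),
\]
where $G_0+(c,c')$ is $G_0$ with one link added. For $c\in V_0$ define $\g_t(c)\in\R^H$, and then a Gram matrix, by
\[
\g_t(c)_h=\E_{\pi\sim\nu_h}[L_t(\pi)\mid c_0=c],\qquad \C_t=\frac1m\sum_{c\in V_0}\g_t(c)\g_t(c)^\top .
\]
The matrix $\C_t$ is a function of $\Pi_t$ alone.

\begin{lemma}[Spectral Decay]\label{lm.spectrum}
We have $\operatorname{tr}\C_t\le B^3$, and at most $r$ eigenvalues of $\C_t$ exceed $\lambda/H$.
\end{lemma}

\begin{lemma}[Comparison of Likelihoods]\label{lm.likelihood}
If $\x=\mu_\theta-\mu_{\theta'}$ satisfies $\x^\top\C_t\x\le10\lambda$, then $P_\theta(\Pi_t)\le4e\,P_{\theta'}(\Pi_t)$.
\end{lemma}

\textbf{Step 3: The Gram Matrix Almost Never Decreases.} Likelihood ratios are martingales, so a Gram matrix built from them increases on average. Each node belongs to at most a $1/m$ fraction of the chains. This makes the fluctuations small, however often the nodes speak.

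\begin{lemma}[Approximate Monotonicity]\label{lm.monotone}
Always $\|\C_t-\C_{t-1}\|\le\lambda$. For each possible $G$, with probability at least $1-B^{-4}$ over a run on $G$,
\[
\C_{t'}\succeq\C_t-\frac{\lambda}{4H}\I\qquad\text{for all }t\le t'.
\]
\end{lemma}

\textbf{Step 4: Bounding Information by Epochs.} Let $t_0=0$. Let $t_{j+1}$ be the first $t>t_j$ with
\begin{equation}\label{eq.epoch}
\C_t+\lambda\I\not\preceq2(\C_{t_j}+\lambda\I),
\end{equation}
or $t_{\max}$ if there is none. During one epoch the likelihood is governed by $r$ statistics that were fixed at its start, so the epoch reveals $O(r\ln N)$ nats. By Step 3, each occurrence of~\eqref{eq.epoch} increases $\det(\I+\C_t/\lambda)$ by a constant factor. By Step 2, this determinant never exceeds $N^{O(r)}$.

\begin{lemma}[Information Bound]\label{lm.info}
For $J=\lceil8r\ln N\rceil$, we have $\Pr[t_J<t_{\max}]\le B^{-4}$ and $I(\theta;\Pi_{t_J})\le25r^2\ln^2N$.
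\end{lemma}

This mutual information is at most $100R/\ln N$, too little to identify a constant fraction of the $R$ hubs. App.~\ref{app.main} completes the proof.

\subsection{Noisy Diffusions with Hidden Iterates and Application in Ranking}

The algorithm of~\cite{wei} releases only its last iterate and may run arbitrarily long, so its full transcript need not be private. We treat it within a wider class.

\begin{definition}[Noisy Diffusion]\label{def.diffusion}
A \emph{noisy diffusion} starts at $\x_0=\e_s$, computes
\[
\x_j=\A\,y_j(\x_{j-1})+z_j(\x_{j-1})+\xi_j,\qquad j=1,\dots,K,
\]
and outputs a possibly randomized function of $\x_K$. This function and the maps $y_j,z_j:\R^n\to\R^n$ may depend on the degrees and the seed neighborhood, but not otherwise on the graph. We require $|y_j(\x)_v|\le b$ for all $j$, $\x$ and $v\ne s$. All noise coordinates are independent, and each is $\Lap(\sigma)$, optionally plus further independent noise that does not depend on the graph. The \emph{per-step privacy parameter} is $\epsilon_0=2b/\sigma$. The diffusion is \emph{$\gamma$-contractive} if each map $\A y_j+z_j$ is $\gamma$-Lipschitz in $\ell_1$ on every graph without isolated nodes.
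\end{definition}

In the notation of~\cite{wei}, their algorithm has $y_j=\gamma_{1,j}\D^{-1}f$ and $z_j=\gamma_{2,j}f+\gamma_{3,j}\e_s$. It is $\gamma_{\max}$-contractive and has $\epsilon_0\le\rho_{\mathrm{diff}}/(2\sigma)$. The bound in~\cite[Theorem~1]{wei} is at least the R\'enyi divergence of one Laplace shift by $\rho_{\mathrm{diff}}$, so it is small only when $\epsilon_0$ is small. Definition~\ref{def.diffusion} also allows thresholding rules that inspect the whole vector, and it does not tie $b$ to the class parameter $\eta$.

\begin{theorem}[Accuracy Limit of Noisy Diffusions]\label{thm.hidden}
Fix $\beta,\gamma\in(0,1)$. There are $c,C>0$ such that the following holds for all sufficiently small $\eta$ and all $n\ge\eta^{-7}$. Consider a noisy diffusion with $0<\epsilon_0\le c$ that either is $\gamma$-contractive, with any number of steps, or has at most $3\ln(1/\eta)/(1-\gamma)$ steps. Its error is at least
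\[
\eta^{C\epsilon_0}\exp\big(-C\sqrt{\ln(1/\eta)}\big).
\]
\end{theorem}

The second alternative needs no contraction. For $O(\ln(1/\eta))$ steps it therefore also covers the projection onto the $\ell_1$ ball used in the experiments of~\cite{wei}, which can be absorbed into $y_j$ and $z_j$.

\textbf{Ranking Application.} Taking $k$ proportional to $\ln N$ in Theorem~\ref{thm.hard} gives two further separations.

\begin{corollary}\label{cor.ranking}
Fix $\epsilon>0$, and let $\eta\to0$ with $n=\lceil\eta^{-7}\rceil$.
\begin{enumerate}[label=(\roman*),nosep]
\item For fixed $\beta$, there are $R=O(\ln^5n)$ and a random graph in $\HH$ on which $\epsilon$-DP output perturbation has expected Recall@$R$ equal to $1-o(1)$, while every $\epsilon$-LEDP protocol has expected Recall@$R$ at most $O(1/\ln n)$.
\item For $1-\beta=1/\ln^2n$, $\epsilon$-DP output perturbation has error $O(n^{-1/7}\ln^3n)$, while every $\epsilon$-LEDP protocol has error $\Omega(1/\ln^7n)$.
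\end{enumerate}
\end{corollary}

\section{Conclusion}

On polynomially large graphs where the degree-based threshold is inactive, and for fixed $\beta$ and $\epsilon$, the optimal error of purely private local PPR is $\exp(-\Theta(\sqrt{\ln(1/\eta)}))$, against $\eta^{1-o(1)}$ for output perturbation. Contractive Laplace diffusions with hidden iterates and a small per-step privacy parameter also stay a polynomial factor away from output perturbation.

\textbf{Limitations.} These are asymptotic worst-case results with unoptimized constants, and they do not contradict the experiments of~\cite{wei}. The hard graphs have $n\ge\eta^{-7}$ nodes and many components, and all nodes other than the seed and the hubs have degree at most two. We make no claim for graphs of large minimum degree. The proofs use bounded likelihood ratios, so they do not cover Gaussian noise or transcripts that are only $(\epsilon,\delta)$-DP. The constants in the two halves of Theorem~\ref{thm.rate} differ, and we do not know whether Theorem~\ref{thm.hidden} is tight for constant $\epsilon_0$.

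\begin{thebibliography}{99}\small
\bibitem{jeh} G.~Jeh and J.~Widom, ``Scaling personalized web search,'' in \emph{WWW}, 2003.
\bibitem{hoskins} J.~Hoskins, C.~Musco, C.~Musco, and C.~Tsourakakis, ``Inferring networks from random walk-based node similarities,'' in \emph{NeurIPS}, 2018.
\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{epasto} A.~Epasto, V.~Mirrokni, B.~Perozzi, A.~Tsitsulin, and P.~Zhong, ``Differentially private graph learning via sensitivity-bounded personalized PageRank,'' in \emph{NeurIPS}, 2022. arXiv:2207.06944.
\bibitem{wei} R.~Wei, E.~Chien, and P.~Li, ``Differentially private graph diffusion with applications in personalized PageRanks,'' in \emph{NeurIPS}, 2024. arXiv:2407.00077.
\bibitem{feldman} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta, ``Privacy amplification by iteration,'' in \emph{FOCS}, 2018.
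\bibitem{altschuler} J.~Altschuler and K.~Talwar, ``Privacy of noisy stochastic gradient descent: More iterations without more privacy loss,'' in \emph{NeurIPS}, 2022.
\bibitem{imola} J.~Imola, T.~Murakami, and K.~Chaudhuri, ``Locally differentially private analysis of graph statistics,'' in \emph{USENIX Security}, 2021.
\bibitem{dhulipala} L.~Dhulipala, Q.~C. Liu, S.~Raskhodnikova, J.~Shi, J.~Shun, and S.~Yu, ``Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs,'' in \emph{FOCS}, 2022.
\bibitem{eden} T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith, ``Triangle counting with local edge differential privacy,'' in \emph{ICALP}, 2023. arXiv:2305.02263.
\bibitem{chenpeng} X.~Chen and P.~Peng, ``The power of interaction in locally edge-private subgraph counting,'' arXiv:2611.05038, 2026.
\bibitem{klnrs} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
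\bibitem{joseph} M.~Joseph, J.~Mao, and A.~Roth, ``Exponential separations in local differential privacy,'' in \emph{SODA}, 2020.
\bibitem{acharya} J.~Acharya, C.~L. Canonne, and H.~Tyagi, ``Inference under information constraints I: Lower bounds from chi-square contraction,'' \emph{IEEE Transactions on Information Theory}, vol.~66, 2020.
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{andersen} R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and S.-H. Teng, ``Local computation of PageRank contributions,'' in \emph{WAW}, 2007.
\bibitem{nelson} J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' \emph{Linear Algebra and its Applications}, vol.~441, 2014.
\bibitem{betzer} L.~Betzer, V.~Suppakitpaisarn, and Q.~Hillebrand, ``Publishing number of walks and Katz centrality under local differential privacy,'' in \emph{UAI}, 2024.
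\bibitem{hu} Y.~Hu, K.~Wang, and W.~Dong, ``Acyclic graph pattern counting under local differential privacy,'' arXiv:2603.19671, 2026.
\bibitem{horn} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app.prelim}

We use three standard facts.

\textbf{Singular values.} Write $\sv_i$ for the $i$-th largest singular value. For $i,j\ge0$,
\begin{equation}\label{eq.sv}
\sv_{i+j+1}(\mathbf X\mathbf Y)\le\sv_{i+1}(\mathbf X)\,\sv_{j+1}(\mathbf Y),\qquad \sv_{i+1}(\mathbf X)\le\|\mathbf X\|_F/\sqrt{i+1}.
\end{equation}
The first inequality is in~\cite[Theorem~3.3.16]{horn}. The second follows from $\|\mathbf X\|_F^2=\sum_i\sv_i(\mathbf X)^2$.

\textbf{The Donsker--Varadhan inequality.} If $\varphi$ is bounded and $X'$ is a copy of $X$ independent of $Y$, then
\begin{equation}\label{eq.dv}
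\E\varphi(X,Y)\le I(X;Y)+\ln\E e^{\varphi(X',Y)} .
\end{equation}

\textbf{Factorization of transcripts.} There are finitely many adjacency lists, so each message law has a density with respect to its average over all lists. Collecting the densities of the messages sent by each node gives
\[
P_G(\Pi_t)=\prod_vF_v(\Pi_t,\mathcal N_G(v)),
\]
where $\mathcal N_G(v)$ is the list of $v$, and $F_v$ changes only when $v$ speaks. In an $\epsilon$-LEDP protocol, graphs that differ in $j$ edges away from the seed give mutually absolutely continuous laws of $\Pi_t$, with likelihood ratio in $[e^{-j\epsilon},e^{j\epsilon}]$. We discard the null set on which any of these finitely many bounds fails.

A link changes only the lists of the four nodes in its two ports, and distinct ports are node-disjoint. Hence, for any set $\mathcal L$ of links that uses each port at most once,
\begin{equation}\label{eq.product}
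\frac{P_{G_0+\mathcal L}(\Pi_t)}{P_{G_0}(\Pi_t)}=\prod_{(c,c')\in\mathcal L}w_t(c,c').
\end{equation}
Moreover, $w_t(c,c')$ changes only when a node of $c$ or $c'$ speaks.

\section{Accuracy Limits for Noisy Graph Diffusion: Analytical Proofs}

\subsection{Main Proof}\label{app.main}

\begin{proof}[Proof of Theorem~\ref{thm.hard}]
Use the pair $(\theta,G)$ of Sec.~\ref{sec.sketch}. Part (a) is Lemma~\ref{lm.scores}.

For (b), let $\hat S'=\hat S$ if $t_J=t_{\max}$, and $\hat S'=\emptyset$ otherwise. Then $\hat S'$ is a function of $\Pi_{t_J}$. If a fixed set $S$ of at most $R$ nodes contains $n_i$ hubs of block $i$, then
\[
\E_\theta\, e^{|S\cap\theta|}=\prod_{i=1}^R\Big(1+\frac{(e-1)n_i}{R}\Big)\le e^{e-1}.
\]
By~\eqref{eq.dv}, Lemma~\ref{lm.info} and~\eqref{eq.sizes},
\[
\E|\hat S\cap\theta|\le25r^2\ln^2N+(e-1)+RB^{-4}\le100N^{6/k}\ln^4N+2+RB^{-4}\le\frac{101R}{\ln N}.
\]

For (c), let $\hat S$ contain a hub with the largest estimate from each block. Hubs outside $\theta$ have score zero. So if all hubs in $\theta$ have score at least $\tau$ and $\|\hat\p-\p\|_\infty<\tau/2$, then $\hat S=\theta$. By (b), $\Pr[\hat S=\theta]\le101/\ln N$. Adding the failure probability $1/N$ from (a) proves (c).
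\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.rate}(i)]
For later use we allow any $\epsilon\le10^{-4}\ln N$. Choose
\begin{equation}\label{eq.k}
k=\Big\lfloor\frac{\ln N}{\sqrt{\ln N}+41\epsilon}\Big\rfloor .
\end{equation}
For large $N$ this satisfies the hypothesis of Theorem~\ref{thm.hard}. Also $k\le\sqrt{\ln N}$ and $(\ln N)/k\le2(\sqrt{\ln N}+41\epsilon)$. Therefore
\begin{equation}\label{eq.tau}
\tau/4\ge\exp\big(-C_1(\sqrt{\ln N}+\epsilon)\big)
\end{equation}
with $C_1$ depending only on $\beta$. By Theorem~\ref{thm.hard}(c), $\|\hat\p-\p\|_\infty\ge\tau/2$ with probability at least $1/2$. Thus the expected error is at least $\tau/4$ on some graph of $\HH$. For fixed $\epsilon$ and large $N$ we have $\epsilon\le\sqrt{\ln N}$, and the claim follows.
\end{proof}

\subsection{A Matching Protocol}

\begin{proof}[Proof of Theorem~\ref{thm.rate}(ii)]
We may assume $\epsilon\le1$. Put
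\[
K=\Big\lfloor\sqrt{\frac{\ln(1/\eta)}{12\ln(1/\beta)}}\Big\rfloor,\qquad q=\lceil4\beta^{-2K}\ln n\rceil,\qquad \epsilon'=\frac{\epsilon}{4Kq},\qquad \Delta=\lceil\eta^{-1/3}\rceil .
\]
Fix $\chi_1,\dots,\chi_q\in\{\pm1\}^n$ such that
\begin{equation}\label{eq.signs}
\Big|\frac1q\sum_i\chi_i(u)\chi_i(v)\Big|\le\beta^K\qquad\text{for all }u\ne v.
\end{equation}
They exist because, by Hoeffding's inequality, random signs fail on a given pair with probability at most $2n^{-2}$.

\textbf{Step 1: The Protocol.} Each node $v\ne s$ first publishes $\Delta_v=\Delta$ if $d_v+\Lap(4/\epsilon)\ge2\Delta$, and $\Delta_v=1$ otherwise. Then one backward diffusion runs for each $i$, all in parallel. Start from $y^i_0=0$ and write $Y^i_j=\max\{1,\|y^i_j\|_\infty\}$. In round $j=1,\dots,K$, node $v\ne s$ publishes
\[
y^i_j(v)=(1-\beta)\chi_i(v)+\frac\beta2\Big(y^i_{j-1}(v)+\frac{\sum_{u\sim v}y^i_{j-1}(u)}{\max\{d_v,\Delta_v\}}\Big)+\Lap\Big(\frac{Y^i_{j-1}}{\epsilon'\Delta_v}\Big).
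\]
The seed does the same with $\Delta_s=1$ and no noise. The estimate $\hat p_v$ is $\frac1q\sum_i\chi_i(v)y^i_K(s)$, clipped to $[0,1]$.

\textbf{Step 2: Privacy.} Fix the earlier messages and add one neighbor to $v$. If $d_v<\Delta_v$, the neighbor sum divided by $\max\{d_v,\Delta_v\}$ changes by at most $Y^i_{j-1}/\Delta_v$. Otherwise it is an average, and changes by at most $2Y^i_{j-1}/\Delta_v$. So each diffusion message is $\epsilon'$-DP in the list of $v$, and $v$ spends $\epsilon/4+Kq\epsilon'=\epsilon/2$ in total. A protected edge affects two lists, neither of them the seed's. The transcript is therefore $\epsilon$-DP.

\textbf{Step 3: Accuracy.} Except with probability $ne^{-\epsilon\Delta/4}$, every $v\ne s$ has $\Delta_v\le d_v$, and has $d_v\le3\Delta$ if $\Delta_v=1$. Condition on first-round messages with this property. Dropping the index $i$, we then have $y_j=(1-\beta)\chi+\beta\W^\top y_{j-1}+\xi_j$, where $\xi_j$ is the noise. Hence
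\[
y_K(s)=\langle\p^{(K)},\chi\rangle+\sum_{j=1}^K\langle\mathbf u_j,\xi_j\rangle,\qquad \p^{(K)}=(1-\beta)\sum_{j<K}\beta^j\W^j\e_s,\quad \mathbf u_j=(\beta\W)^{K-j}\e_s .
\]
Since $\|\p-\p^{(K)}\|_1=\beta^K$ and $\|\p^{(K)}\|_1\le1$, \eqref{eq.signs} shows that the noiseless terms decode to within $2\beta^K$ of $\p$ in every coordinate.

We have $\|\mathbf u_j\|_1\le1$ and $0\le\mathbf u_j\le\p/(1-\beta)$. On $\HH$, a node $v\neq s$ with $\Delta_v=1$ therefore has $u_j(v)\le3\Delta\eta/(1-\beta)$. Given the past, $\langle\mathbf u_j,\xi_j\rangle$ has mean zero and variance
\[
\frac{2Y_{j-1}^2}{\epsilon'^2}\sum_{v\ne s}\frac{u_j(v)^2}{\Delta_v^2}\le\frac{2Y_{j-1}^2}{\epsilon'^2}\Big(\frac{3\Delta\eta}{1-\beta}+\frac1{\Delta^2}\Big)\le\frac{14\,\eta^{2/3}Y_{j-1}^2}{(1-\beta)\epsilon'^2}.
\]
Next, $Y_j\le Y_{j-1}(1+M_j/\epsilon')$, where $M_j$ is a maximum of at most $n$ standard exponential variables, independent of the past. Since $(\E M_j^2)^{1/2}\le3+\ln n$, we get $\E Y_j^2\le\Lambda^{2j}$ with $\Lambda=(4+\ln n)/\epsilon'$. In every coordinate, the noise in the estimate is at most the average over $i$ of the absolute noise in $y_K^i(s)$. Thus
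\[
\E\|\hat\p-\p\|_\infty\le2\beta^K+\frac{4K\Lambda^K\eta^{1/3}}{\sqrt{1-\beta}}+ne^{-\epsilon\Delta/4}.
\]
As $n\le\eta^{-\kappa}$, we have $K\ln\Lambda\le2K^2\ln(1/\beta)+O(K\ln\ln(1/\eta))\le(\frac16+o(1))\ln(1/\eta)$. The last two terms are at most $\eta^{1/6-o(1)}$. So the error is at most $3\beta^K$ for small $\eta$, as required.
\end{proof}

\subsection{Hidden Iterates}

\begin{proof}[Proof of Theorem~\ref{thm.hidden}]
Let $N=\lceil1/\eta\rceil$, $K_0=\lceil3\ln N/(1-\gamma)\rceil$ and $\epsilon=K_0\epsilon_0$. With $c=10^{-4}(1-\gamma)/4$ we have $\epsilon\le10^{-4}\ln N$. Take $k$ from~\eqref{eq.k} and $(\theta,G)$ from Sec.~\ref{sec.sketch}. Every possible $G$ has the degrees and seed neighborhood of $G_0$. The maps $y_j,z_j$ and the output function are therefore the same on all these graphs, and we fix them.

Consider the hybrid that uses the adjacency matrix of $G_0$ until $\min\{K,K_0\}$ steps remain, and that of the input graph afterwards. It is a local protocol. Its first part uses only public coins, and in each remaining step every node publishes its coordinate of the next iterate. Changing one edge away from the seed shifts two coordinates by at most $b$ each. So each of these steps is $\epsilon_0$-DP, and the hybrid is $\epsilon$-LEDP.

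If $K\le K_0$, the hybrid equals the diffusion on $G$. Otherwise the diffusion is $\gamma$-contractive. The graphs $G$ and $G_0$ differ in $4N(k+2)$ edges, so their update maps differ by at most $8bN(k+2)$ in $\ell_1$ at every point. Run the diffusion and the hybrid on $G$ with the same noise. After $K-K_0$ steps they are within $8bN(k+2)/(1-\gamma)$ of each other. Just before the last noise is added, this bound has shrunk by the factor $\gamma^{K_0}\le N^{-3}$.

Shifting a vector of independent $\Lap(\sigma)$ variables by $\mathbf v$ changes its law by at most $\|\mathbf v\|_1/\sigma$ in total variation. For large $N$, the two output laws are therefore at distance at most
\[
\frac{4\epsilon_0(k+2)}{(1-\gamma)N^2}\le\frac1N .
\]
By Theorem~\ref{thm.hard}(c), the diffusion has $\|\hat\p-\p\|_\infty\ge\tau/2$ with probability at least $1-102/\ln N-1/N\ge1/2$. Now apply~\eqref{eq.tau} with $\epsilon\le4\epsilon_0\ln N/(1-\gamma)$.
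\end{proof}

\section{Discussion on Output Perturbation and Ranking}\label{app.central}

\begin{proof}[Proof of Proposition~\ref{prop.central}]
Let $f$ clip each coordinate $v\ne s$ to $[0,\eta d_v]$ and leave the seed unchanged. Put $y_v=f(\x)_v/d_v$, with $y_v=0$ if $d_v=0$. The map
\[
\psi_G(\x)=\tfrac\beta2\big(f(\x)+\A y\big)+(1-\beta)\e_s
\]
is a $\beta$-contraction in $\ell_1$, and its fixed point is $\p$ when $G\in\HH$.

Let $G'$ add an edge away from the seed, let $u$ be one of its endpoints, and mark quantities of $G'$ with primes. Then $|f(\x)_u-f'(\x)_u|\le\eta$ and $0\le y'_u\le\eta$. Also $d_u|y_u-y'_u|\le\eta$, because $\frac{d_u}{d_u+1}y_u\le y'_u\le y_u\le\eta$ when $d_u\ge1$. Summing over both endpoints gives $\|\psi_G(\x)-\psi_{G'}(\x)\|_1\le3\beta\eta$. The fixed points thus differ by at most $3\beta\eta/(1-\beta)$. Apply the Laplace mechanism~\cite{dwork}, and note that a maximum of $n$ standard exponential variables has mean at most $1+\ln n$.
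\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.ranking}]
For (i), take $k=\lfloor\min\{\frac1{1+41\epsilon},\frac1{5\omega}\}\ln N\rfloor$ in Theorem~\ref{thm.hard}. Then $R=O(\ln^5N)$, and $\tau\ge N^{-1/2}$ for large $N$. With probability at least $1-1/N$, the top $R$ non-seed nodes are $\theta$, and they are separated from the other non-seed nodes by at least $N^{-1/2}-2/N$. By Proposition~\ref{prop.central} and Markov's inequality, output perturbation recovers them with probability $1-o(1)$. Theorem~\ref{thm.hard}(b) bounds the expected recall of a local protocol by $101/\ln N+1/N$.

For (ii), take $k=\lfloor\ln N/(1+41\epsilon)\rfloor$. From $\cosh\omega\ge1+\omega^2/2$ we get $\omega\le2\sqrt{(1-\beta)/\beta}$, so $k\omega=O(1)$. Hence $R=O(\ln^5n)$ and $\tau=\Omega(1/\ln^7n)$. Apply Theorem~\ref{thm.hard}(c) and Proposition~\ref{prop.central}.
\end{proof}

\section{Proof of Lemmas}\label{app.lemmas}

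We use \eqref{eq.params} and \eqref{eq.sizes} throughout. Before conditioning, the chains $\pi_1,\dots,\pi_N$ share a cell with probability at most $N^2(k+2)/m\le1/2$.

\subsection{Proof of Lemma~\ref{lm.scores}}

For $v\ne s$, the PPR equation says that $p_v/d_v$ is $\beta$ times a weighted average of the values $p_u/d_u$. The maximum of these values is positive, so it is attained only at $s$. Since $d_s=N$, we get $p_v\le d_v/N\le\eta d_v$ for every $v$. Thus $G\in\HH$. Nodes other than the seed and the hubs have degree at most two, and hence score at most $2/N$. Hubs outside $\theta$ are not connected to the seed, and have score zero.

The seed is joined to the hubs by $N$ internally disjoint paths of length $\ell=2k+5$, whose internal nodes have degree two. Let $N_h$ of them end at $h$. Run the lazy walk $(X_j)$ from $s$, let $T$ be its first time at a hub, and let $\delta_j$ be its distance from $s$. Because $\beta(1+\cosh\omega)/2=1$, the process $\beta^j\cosh(\omega\delta_j)$ stopped at $T$ is a bounded martingale. Therefore $\E\beta^T=1/\cosh(\ell\omega)\ge e^{-\ell\omega}$. By symmetry, the path through which the walk first reaches a hub is uniform and independent of $T$. So
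\[
p_h\ge(1-\beta)\,\E\big[\beta^T\mathbf 1\{X_T=h\}\big]\ge(1-\beta)e^{-\ell\omega}\frac{N_h}{N}.
\]
Before conditioning, $N_h$ is binomial with mean $N/R$ for each $h\in\theta$, and conditioning at most doubles probabilities. By the Chernoff bound, some $h\in\theta$ has $N_h<N/(2R)$ with probability at most $2Re^{-N/(8R)}\le1/N$. \qed

\subsection{Proof of Lemma~\ref{lm.spectrum}}

The entries of $\g_t(c)$ lie in $[0,B]$, so $\operatorname{tr}\C_t\le HB^2\le B^3$. Let $\boldsymbol\Gamma$ be the $m\times H$ matrix with rows $\g_t(c)^\top/\sqrt m$. Then $\C_t=\boldsymbol\Gamma^\top\boldsymbol\Gamma$ and $\boldsymbol\Gamma=\mathbf M_0\cdots\mathbf M_{k-1}\mathbf U$, where
\[
\mathbf M_j(c,c')=\frac{w_t(c,c')}{m}\quad(c\in V_j,\ c'\in V_{j+1}),\qquad \mathbf U(c,h)=\frac1{m^{3/2}}\sum_{c'\in T_h}w_t(c,c')\quad(c\in V_k).
\]
Since $w_t\le e^a$, we have $\|\mathbf M_j\|_F\le e^a$ and $\|\mathbf U\|_F\le e^a\sqrt H$. Put $\rho=\lceil N^{3/k}\rceil$, so that $r=k\rho$. By~\eqref{eq.sv},
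\[
\sv_{r+1}(\boldsymbol\Gamma)^2\le\|\mathbf U\|^2\prod_{j=0}^{k-1}\sv_{\rho+1}(\mathbf M_j)^2\le He^{2a(k+1)}\rho^{-k}\le B^3N^{-3}=B^{-27}\le\lambda/H .
\]
The left side is the $(r+1)$-st largest eigenvalue of $\C_t$. \qed

\subsection{Proof of Lemma~\ref{lm.likelihood}}

For root $i$, define
\[
Z_i(\theta)=\E_{\pi\sim\nu_\theta}[w_t(i,c_0)L_t(\pi)]=\frac1m\sum_{c\in V_0}w_t(i,c)\langle\g_t(c),\mu_\theta\rangle\ \ge\ e^{-a(k+2)} .
\]
By Cauchy--Schwarz, $|Z_i(\theta)-Z_i(\theta')|\le e^a\sqrt{\x^\top\C_t\x}$. Hence $Z_i(\theta)/Z_i(\theta')\le1+B\sqrt{10\lambda}\le1+1/N$, and
\[
\prod_{i=1}^NZ_i(\theta)\le e\prod_{i=1}^NZ_i(\theta').
\]
It remains to account for the conditioning. Let $\mathcal D$ be the event that the $N$ chains share no cell, and let $\Pr$ refer to independent draws from $\nu_\theta$. Let $\widetilde\Pr$ refer to independent draws in which chain $i$ has density $w_t(i,c_0)L_t(\pi)/Z_i(\theta)\le B^2$ with respect to $\nu_\theta$. By~\eqref{eq.product},
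\[
\frac{P_\theta(\Pi_t)}{P_{G_0}(\Pi_t)}=\frac{\widetilde\Pr[\mathcal D]}{\Pr[\mathcal D]}\prod_{i=1}^NZ_i(\theta).
\]
Under $\widetilde\Pr$, a chain contains a given cell with probability at most $B^2/m$. So $\mathcal D$ fails with probability at most $N^2(k+2)B^2/m\le1/2$, and the first factor on the right lies in $[1/2,2]$. The same holds for $\theta'$, which gives the factor $4e$. \qed

\subsection{Proof of Lemma~\ref{lm.monotone}}

Draw $\pi\sim\nu_h$ and $\pi'\sim\nu_{h'}$ with the same first cell and otherwise independently. Then
\begin{equation}\label{eq.entry}
\C_t(h,h')=\E_{\pi,\pi'}[L_t(\pi)L_t(\pi')].
\end{equation}
The message at step $t$ changes the weight of a chain only if the speaker lies in one of its cells. This has probability at most $1/m$ over the chain. So each entry changes by at most $2B^2/m$, and $\|\C_t-\C_{t-1}\|\le2HB^2/m\le\lambda$.

Now fix $G$ and run the protocol on it. Let $\tilde L_t(\pi)=L_t(\pi)$ if $\pi$ avoids all cells of the planted chains, and $\tilde L_t(\pi)=0$ otherwise. In the first case the links of $\pi$ can be added to $G$, and~\eqref{eq.product} gives $L_t(\pi)=P_{G+\pi}(\Pi_t)/P_G(\Pi_t)$. This is a likelihood ratio of mutually absolutely continuous laws. Thus every $\tilde L_t(\pi)$ is a martingale under $P_G$, with values in $[0,B]$.

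Define $\tilde\g_t$ and $\tilde\C_t$ using $\tilde L_t$ in place of $L_t$. The planted chains contain $N(k+2)$ cells, so by~\eqref{eq.entry},
\begin{equation}\label{eq.tilde}
\|\C_t-\tilde\C_t\|\le H\cdot B^2\cdot\frac{2N(k+2)}{m}\le2B^{-46}.
\end{equation}
Write $\boldsymbol\delta_t(c)=\tilde\g_t(c)-\tilde\g_{t-1}(c)$. Then
\begin{equation}\label{eq.increment}
\tilde\C_t-\tilde\C_{t-1}=\frac1m\sum_c\boldsymbol\delta_t(c)\boldsymbol\delta_t(c)^\top+\mathbf E_t+\mathbf E_t^\top,\qquad \mathbf E_t=\frac1m\sum_c\tilde\g_{t-1}(c)\boldsymbol\delta_t(c)^\top .
\end{equation}
The first term is positive semidefinite. The $\mathbf E_t$ are martingale differences, with entries
\[
\mathbf E_t(h,h')=\E_{\pi,\pi'}\big[\tilde L_{t-1}(\pi)\big(\tilde L_t(\pi')-\tilde L_{t-1}(\pi')\big)\big].
\]
For each transcript, the increment in this formula vanishes outside a set of chains $\pi'$ of probability at most $1/m$. By Cauchy--Schwarz,
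\[
\mathbf E_t(h,h')^2\le\frac{B^2}{m}\,\E_{\pi'}\big(\tilde L_t(\pi')-\tilde L_{t-1}(\pi')\big)^2 .
\]
The expected squared increments of a martingale in $[0,B]$ sum to at most $B^2$, whatever its length. Therefore $\sum_t\E\|\mathbf E_t\|_F^2\le H^2B^4/m\le B^{-54}$. By Doob's maximal inequality,
\[
\Pr\Big[\max_t\Big\|\sum_{u\le t}\mathbf E_u\Big\|_F\ge B^{-25}\Big]\le B^{-4}.
\]
Outside this event, \eqref{eq.tilde} and \eqref{eq.increment} give $\C_{t'}-\C_t\succeq-(4B^{-25}+4B^{-46})\I$ for all $t\le t'$. For large $B$, this loss is at most $B^{-24}/4\le\lambda/(4H)$. \qed

\subsection{Proof of Lemma~\ref{lm.info}}

\textbf{Number of epochs.} Let $\Phi_t=\ln\det(\I+\C_t/\lambda)$. By Lemma~\ref{lm.spectrum},
\[
0\le\Phi_t\le r\ln(1+B^{26})+1\le3r\ln N .
\]
Assume the event of Lemma~\ref{lm.monotone}, and suppose that~\eqref{eq.epoch} holds at $t=t_{j+1}$. Put $\mathbf X=\C_{t_j}+\lambda\I$ and $\mathbf Y=\C_{t_{j+1}}+\lambda\I$. Then $\mathbf Y\succeq(1-\frac1{4H})\mathbf X$. So all eigenvalues of $\mathbf X^{-1/2}\mathbf Y\mathbf X^{-1/2}$ are at least $1-\frac1{4H}$, and by~\eqref{eq.epoch} one of them exceeds $2$. Hence
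\[
\Phi_{t_{j+1}}-\Phi_{t_j}\ge\ln\Big(2\big(1-\tfrac1{4H}\big)^{H}\Big)\ge\ln\tfrac32 .
\]
This can happen at most $3r\ln N/\ln\frac32\le J-1$ times, so $t_J=t_{\max}$.

\textbf{Information in one epoch.} The $t_j$ are stopping times of the transcript. The prior on $\theta$ is uniform, so its posterior given $\Pi_{t_j}$ is $q_j(\theta)\propto P_\theta(\Pi_{t_j})$.

Let $\mathbf v_1,\dots,\mathbf v_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\C_{t_j}$. Partition the possible secrets into classes according to the integers $\lfloor B^{13}\langle\mathbf v_i,\mu_\theta\rangle\rfloor$, $i\le r$. This partition is determined by $\Pi_{t_j}$ and has at most $(2B^{13}+2)^r\le N^{2r}$ classes.

Let $\theta,\theta'$ lie in one class and put $\x=\mu_\theta-\mu_{\theta'}$, so that $\|\x\|_2^2\le2$. By Lemma~\ref{lm.spectrum},
\[
\x^\top\C_{t_j}\x\le B^{-26}\operatorname{tr}\C_{t_j}+2\lambda/H\le3\lambda .
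\]
If $t_{j+1}>t_j$, the first part of Lemma~\ref{lm.monotone} and the definition of $t_{j+1}$ give
\[
\C_{t_{j+1}}\preceq\C_{t_{j+1}-1}+\lambda\I\preceq2(\C_{t_j}+\lambda\I).
\]
In all cases, therefore, $\x^\top\C_{t_{j+1}}\x\le10\lambda$. Applying Lemma~\ref{lm.likelihood} at both times yields
\[
\frac{q_{j+1}(\theta')}{q_j(\theta')}\ge\frac1{(4e)^2}\cdot\frac{q_{j+1}(\theta)}{q_j(\theta)} .
\]
Multiply by $q_j(\theta')$ and sum over $\theta'$ in the class $\mathcal K(\theta)$ of $\theta$. The left side sums to at most one, so
\[
\ln\frac{q_{j+1}(\theta)}{q_j(\theta)}\le2\ln(4e)+\ln\frac1{q_j(\mathcal K(\theta))}.
\]
Given $\Pi_{t_j}$, the partition is fixed and $\theta$ has law $q_j$. The conditional expectation of the last term is then the entropy of the class, which is at most $2r\ln N$. Finally, $q_0$ is the prior, so
\[
I(\theta;\Pi_{t_J})=\sum_{j=0}^{J-1}\E\ln\frac{q_{j+1}(\theta)}{q_j(\theta)}\le J(5+2r\ln N)\le25r^2\ln^2N .
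\]
This bound on the information does not condition on the event of Lemma~\ref{lm.monotone}. \qed

\end{document}
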